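# When the Star Center Moves: Minimax Rates for Distance-Aware Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth star-convex objectives, a recentered Muon method converges at rate $\widetilde O(LD^2/T)$ in every norm, where $D$ is the initial distance to the star center. Star-convexity, however, excludes curved manifolds of minimizers. The aiming condition allows them by imposing the same inequality, with a constant $\gamma$, toward the *nearest* minimizer. In Euclidean geometry this change preserves the $1/T$ rate. We show that in the spectral norm the dimension-free minimax rate becomes $\widetilde\Theta(LD^2T^{-\gamma/(2+\gamma)})$ for every $\gamma\in(0,2)$. Muon without weight decay attains this rate with a radius rule that uses neither $D$ nor $\gamma$. The lower bound holds for all randomized algorithms with arbitrary local information, even when the solution set is a line segment. We also determine the stochastic complexity and how far any successful method must move from its initialization. Finally, we prove that Euclidean geometry is the only exception among root-mean-square products of a fixed norm: constant accuracy costs $O(\gamma^{-2})$ queries if that norm is Euclidean, and $e^{\Theta(1/\gamma)}$ queries otherwise.

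## 1 Introduction

A convergence bound is most useful when it depends on quantities fixed before training, such as the distance $D$ from the initialization to a solution. Euclidean gradient descent has such a bound on convex problems because it never moves away from a minimizer. Muon (Jordan et al., 2024) follows a direction selected by the spectral norm and lacks this property. Its analyses therefore tend to assume a bounded trajectory, a bounded sublevel set, or a weight-decay radius matched to $D$ (Kovalev, 2025).

Demidovich et al. (2026) removed these requirements for star-convex objectives. Their Distance-Free Muon pulls the iterate toward the initialization and selects the radius by a scalar search. It achieves $\widetilde O(LD^2/T)$ in any norm without knowing $D$.

Their proof compares every iterate with one fixed minimizer. This is restrictive as a model of overparameterized training, since star-convexity forces the solution set to be star-shaped. Liu et al. (2023) instead ask the gradient to aim at the nearest minimizer, and they verify this locally for wide networks. In the Euclidean norm, the usual proof of the $1/T$ rate is indifferent to this change.

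We ask whether the initial distance still controls the complexity in Muon's geometry when the target can move. It does, but with a different exponent, and no algorithm can restore the old one.

**Contributions.**

1. **A lower bound for all algorithms.** In the spectral norm, and in $\ell_\infty$, every randomized algorithm has worst-case error
$$\widetilde\Omega\big(LD^2\,T^{-\gamma/(2+\gamma)}\big).$$
For $\gamma=1$, enlarging the solution set from a point to a segment raises the complexity from $\varepsilon^{-1}$ to $\varepsilon^{-3}$. Moreover, a method that stays within distance $O(D)$ of its initialization has no polynomial rate at all.

2. **Matching guarantees for Muon.** A damped certificate rule attains the same rate in every norm. With noisy gradients, minibatch Muon is also optimal. Writing $Q=LD^2/\varepsilon$, the oracle complexity is
$$\widetilde\Theta\Big(Q^{1+2/\gamma}+\frac{\sigma^2}{L\varepsilon}\,Q^{2+4/\gamma}\Big).$$

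3. **A characterization of Euclidean norms.** Fix any norm on one layer and combine many layers by their root mean square. The cost of constant accuracy is polynomial in $1/\gamma$ if and only if the layer norm is Euclidean. Otherwise it is exponential, however close that norm is to a Euclidean one.

The upper bounds are elementary. The main work is a single construction that gives all the lower bounds.

## 2 Problem Setup and Assumptions

Let $\mathcal E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We minimize a differentiable $f:\mathcal E\to\mathbb R$ whose solution set $\mathcal X^\star$ is nonempty, and write $f^\star=\min f$. Let $P(x)$ be the set of points of $\mathcal X^\star$ nearest to $x$ in $\|\cdot\|$. The Muon direction of a momentum vector $m$ is
$$s(m)\in\operatorname*{arg\,min}_{\|s\|\le1}\langle m,s\rangle .$$

**Assumption 2.1 (Norm smoothness).** The function $f$ is $L$-smooth: $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.

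**Assumption 2.2 (Aiming).** Let $\gamma\in(0,2)$. For every $x$ there is $p\in P(x)$ with
$$\langle\nabla f(x),x-p\rangle\ge\gamma\,(f(x)-f^\star).\tag{1}$$

We denote by $\mathcal A(\gamma,L,D)$ the functions satisfying both assumptions and $\operatorname{dist}(x_0,\mathcal X^\star)\le D$. Convex functions satisfy (1) with $\gamma=1$. If the minimizer is unique, the case $\gamma=1$ is exactly star-convexity.

The reason for studying (1) does not depend on the norm. Let $f=\frac12\|r\|_2^2$, where $r$ vanishes on $\mathcal X^\star$, has an $L_r$-Lipschitz Jacobian, and satisfies $\|r(x)\|_2\ge c_r\operatorname{dist}(x,\mathcal X^\star)$. Expanding $r(p)=0$ around $x$ gives
$$\langle\nabla f(x),x-p\rangle\ge\Big(2-\frac{L_r}{c_r}\operatorname{dist}(x,\mathcal X^\star)\Big)f(x)\qquad(p\in P(x)).$$
Thus aiming holds near a regular solution manifold, with $\gamma$ close to $2$. As is customary for star-convexity, we impose the condition globally.

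**Assumption 2.3 (Minibatch noise).** The oracle returns an unbiased gradient estimate. At every $x$, the average $\hat g$ of $B$ independent calls satisfies $\mathbb E\|\hat g-\nabla f(x)\|_*\le\sigma/\sqrt B$.

In the lower bounds, the estimate is the gradient of a random function $f_\xi$ with $\mathbb Ef_\xi=f$, and $f_\xi=f$ when $\sigma=0$. A *local algorithm* sees the germ of $f_\xi$ at its query. This includes the value and every derivative that exists. The algorithm may randomize, query anywhere, and know all parameters. Its output counts as a query.

The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides constants and powers of logarithms that may depend on $\gamma$.

**Assumption map.** With exact gradients, the rates compare as follows.

| Target | Norm | Objective gap | Reference |
|---|---|---|---|
| fixed star center | any | $\widetilde O(LD^2/T)$ | Demidovich et al. (2026) |
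| nearest minimizer | Euclidean | $O(LD^2/(\gamma^2T))$ | gradient descent |
| nearest minimizer | any | $\widetilde O(LD^2T^{-\gamma/(2+\gamma)})$ | Theorem 3.1 |
| nearest minimizer | spectral, $\ell_\infty$ | $\widetilde\Omega(LD^2T^{-\gamma/(2+\gamma)})$ | Theorem 4.1 |
| nearest minimizer | product of a non-Euclidean norm | $\Omega(LD^2)$ for $T\le e^{c/\gamma}$ | Theorem 5.1 |

## 3 Muon without Recentering for Aiming Objectives

The upper bounds use only the following consequence of (1):
$$\gamma\,(f(x)-f^\star)\le\|\nabla f(x)\|_*\,(D+\|x-x_0\|).\tag{2}$$
Along a steepest-descent curve of length $\rho$, the gap therefore falls at least like $(1+\rho/D)^{-\gamma}$. A discrete method that loses a constant fraction of the available descent would lose part of this exponent. We avoid that loss by damping the certificate radius of Scale-Calibrated Muon (Demidovich et al., 2026).

> **Algorithm 1: Damped Scale-Calibrated Muon**
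>
> **Input:** $x_0$, $L$, horizon $T$, momentum parameter $\alpha\in(0,1]$.
>
> Set $m_0=\nabla f(x_0)$ and $\theta=\alpha/(2\log(8T))$. For $k=0,\dots,T-1$:
>
> 1. $g_k=\nabla f(x_k)$ and $m_{k+1}=(1-\alpha)m_k+\alpha g_k$.
> 2. $e_k=\|g_k-m_{k+1}\|_*$ and $a_k=(\|m_{k+1}\|_*-e_k)_+$.
> 3. $\eta_k=\theta a_k/L$ and $x_{k+1}=x_k+\eta_k s(m_{k+1})$.

**Theorem 3.1 (Distance-free last-iterate rate).** Let $f\in\mathcal A(\gamma,L,D)$ in any norm. Algorithm 1 satisfies
$$f(x_T)-f^\star\le\frac{3\log(8T)}{\alpha\gamma}\,LD^2\,T^{-\gamma/(2+\gamma)}.$$
Moreover, for all $k\le T$,
$$f(x_k)-f^\star\le(f(x_0)-f^\star)\Big(1+\frac{\|x_k-x_0\|}{D}\Big)^{-\gamma(1-1/\log(8T))}.\tag{3}$$

When the parameters are known, a constant radius removes the logarithm and handles noise.

**Theorem 3.2 (Stochastic Muon).** Let $f\in\mathcal A(\gamma,L,D)$ in any norm, and let Assumption 2.3 hold. With $\hat g_k$ the average of $B$ calls at $x_k$ and $m_0=\hat g_0$, run
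$$m_{k+1}=(1-\alpha)m_k+\alpha\hat g_k,\qquad x_{k+1}=x_k+\eta\,s(m_{k+1}).$$
For $Q=LD^2/\varepsilon\ge1$, the choices
$$T=\Big\lceil\frac{8Q^{1+2/\gamma}}{\alpha}\Big\rceil,\qquad \eta=\frac{DQ^{1/\gamma}}{T},\qquad B=1+\Big\lfloor\frac{64\sigma^2Q^{1+2/\gamma}}{L\varepsilon}\Big\rfloor$$
give $\mathbb Ef(x_T)-f^\star\le\varepsilon$.

Both proofs are in Appendix A. They allow every step to increase the distance to the solution set by its full length. For a fixed star center, recentering avoids this loss. The next section shows that under aiming it cannot be avoided.

## 4 A Lower Bound in the Spectral Norm

Call $\mathcal E$ a *matrix space of size $n$* if it is a subspace of $\mathbb R^{n\times n}$ that contains the diagonal matrices and carries the spectral norm. The full space gives Muon's geometry, the diagonal gives $\ell_\infty^n$, and block-diagonal matrices give a maximum of layerwise spectral norms.

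**Theorem 4.1 (Lower bound for local algorithms).** There are absolute constants $c,C>0$ with the following property. Let $\gamma\in(0,2)$, $L,D>0$ and $\sigma\ge0$. Let the integers $N\ge2$ and $T\ge1$ satisfy
$$T\le\frac N{20}\Big(1+\frac{\sigma^2}{L^2D^2}\,N^{1+\gamma/(2+\gamma)}\Big),\tag{4}$$
and put $\ell=\log(NT)+1/(2-\gamma)$. For some $n\le C\ell^8T^4N^8$, every matrix space of size $n$ admits a random $f\in\mathcal A(\gamma,L,D)$ and an oracle satisfying Assumption 2.3 such that:

1. The solution set is a segment, and (1) holds for every $p\in P(x)$.
2. For any local algorithm, with probability at least $9/10$, each of its first $T$ queries satisfies
$$f(x_k)-f^\star\ge\frac{cLD^2}{\ell^{10}}\max\Big\{N^{-\gamma/(2+\gamma)},\ \Big(1+\frac{\|x_k-x_0\|}{D}\Big)^{-\gamma}\Big\}.\tag{5}$$

For exact oracles, take $N=20T$. The first term in (5) then matches the rate of Theorem 3.1, and the second matches (3), both up to logarithms.

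The second term has a consequence for weight decay. A recentered method with radius $O(D)$ stays in a ball of radius $O(D)$ around $x_0$. That ball can contain a global minimizer, yet after $T$ queries the worst-case gap is still $\Omega(LD^2/\log^{10}T)$.

**Corollary 4.2 (Minimax complexity).** Fix $\gamma\in(0,2)$. Let $Q=LD^2/\varepsilon$ exceed a constant depending on $\gamma$, and let $\sigma\le QLD$. The number of calls needed to guarantee expected gap at most $\varepsilon$ on $\mathcal A(\gamma,L,D)$, uniformly over spectral-norm matrix spaces of all sizes, is
$$\widetilde\Theta\Big(Q^{1+2/\gamma}+\frac{\sigma^2}{L\varepsilon}\,Q^{2+4/\gamma}\Big).$$

The proofs are in Appendices B and C. To see the mechanism, let $v$ be the identity matrix with a few hidden diagonal entries lowered to a small number $\kappa$. Let the minimizers be $tv$ for $t\ge1$. For the relevant $t$,
$$\|sI-tv\|=\max\{s-\kappa t,\ t-s\},$$
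so the minimizer nearest to $sI$ has $t\approx2s$. It always lies ahead of the iterate, and its distance grows with $s$. A loss that decays only like $s^{-\gamma}$ is therefore compatible with aiming.

An algorithm that cannot locate the hidden entries must follow this slope to distance $R$, where it meets a convex problem of radius $R$. Balancing $R^{-\gamma}$ with $R^2/T$ gives the exponent. The proof extends this picture to a smooth function that aims everywhere and whose derivatives do not reveal the hidden entries.

## 5 A Dichotomy for General Norms

The construction uses only one geometric fact: outside Euclidean geometry, the centroid of a set need not minimize the mean squared distance to it. Fix a norm $\|\cdot\|_0$ on $\mathbb R^r$, and equip $(\mathbb R^r)^n$ with
$$\|x\|=\Big(\frac1n\sum_{j=1}^n\|x^{(j)}\|_0^2\Big)^{1/2}.$$

**Theorem 5.1 (Euclidean norms are the only exception).** Consider exact oracles.

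1. If $\|\cdot\|_0$ comes from an inner product, gradient descent with step size $\gamma/(2L)$ satisfies $f(x_T)-f^\star\le2LD^2/(\gamma^2T)$ on $\mathcal A(\gamma,L,D)$, for every $n$.
2. Otherwise there is $c>0$, depending only on $\|\cdot\|_0$, such that the following holds for all $\gamma\le c$ and $T\le e^{c/\gamma}$. For some $n$ there is a random $f\in\mathcal A(\gamma,L,D)$ on which every local algorithm, with probability at least $9/10$, has
$$\min_{1\le k\le T}f(x_k)-f^\star\ge cLD^2 .$$

Part 1 is the standard Euclidean argument, included for comparison. By Theorem 3.2, the order $1/\gamma$ in the exponent of Part 2 is sharp.

These product norms are equivalent to Euclidean norms with constants independent of $n$. Their convex and star-convex complexities therefore agree with the Euclidean ones up to constants. Under aiming, the exact shape of the unit ball matters.

## 6 Related Work

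**Muon and localization.** Kovalev (2025) and Pethick et al. (2025) analyze Muon through trust regions and linear minimization oracles. The closest work is Demidovich et al. (2026), from which we take the question of removing localization and the certificate $a_k$. Richtárik and Qian (2026) show that a non-Euclidean trust-region step can increase the distance to the solution by its full radius, and they analyze that method without distance monotonicity. Our lower bounds concern all algorithms.

**One-point conditions.** Complexity bounds with a fixed center are given by Hinder et al. (2020) and, in non-Euclidean norms, by Lezane et al. (2024). Conditions involving the Euclidean projection onto the solution set appear in Necoara et al. (2019) and Liu et al. (2023). Inequality (2) is a form of the weak Polyak–Łojasiewicz condition of Csiba and Richtárik (2017). We know of no earlier separation between fixed and nearest targets caused by the norm.

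**Oracle lower bounds.** The convex part of our instance is a variant of the locally smoothed maximum of Guzmán and Nemirovski (2015). Revealing random directions one at a time is standard (Carmon et al., 2020; Diakonikolas and Guzmán, 2020). The Bernoulli oracle follows Arjevani et al. (2023). Hiding an asymmetric solution behind a symmetric function resembles the symmetry-gap method (Vondrák, 2013).

**Geometry of centroids.** The discrepancy between averages and metric centers is related to the failure of Opial's property in $L_p$ (Opial, 1967). Characterizations of inner products through barycenters are classical (Durier, 1997). We prove the short version that we need.

## 7 Conclusion

The $LD^2/T$ guarantee for recentered Muon depends on the star center being fixed. When gradients aim at the nearest minimizer, the optimal exponent in the spectral norm is $\gamma/(2+\gamma)$, and Muon attains it without recentering.

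These are worst-case results in high dimension, and we do not claim that network losses realize them. Three questions remain open: the exact logarithmic factors, the exact exponents in other norms, and the stochastic complexity under a uniform Frobenius variance bound, which is more restrictive than Assumption 2.3.

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
- Ball, K., Carlen, E., Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Csiba, D., Richtárik, P. (2017). Global convergence of arbitrary-block gradient methods for generalized Polyak–Łojasiewicz functions. arXiv:1709.03014.
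- Demidovich, Y., Chakraborty, A., Malinovsky, G., Nedić, A., Richtárik, P. (2026). Distance-aware Muon: Adaptive step scaling for normalized optimization. arXiv:2605.18999.
- Diakonikolas, J., Guzmán, C. (2020). Lower bounds for parallel and randomized convex optimization. *JMLR* 21.
- Durier, R. (1997). Optimal locations and inner products. *J. Math. Anal. Appl.* 207.
- Guzmán, C., Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- Hinder, O., Sidford, A., Sohoni, N. (2020). Near-optimal methods for minimizing star-convex functions and beyond. *COLT*.
- Jordan, K., et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- Kovalev, D. (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- Lezane, C., Langer, S., Koolen, W. (2024). Accelerated mirror descent for non-Euclidean star-convex functions. arXiv:2405.18976.
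- Liu, C., Drusvyatskiy, D., Belkin, M., Davis, D., Ma, Y. (2023). Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. *NeurIPS*.
- Necoara, I., Nesterov, Y., Glineur, F. (2019). Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.* 175.
- Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.
- Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* 73.
- Pethick, T., et al. (2025). Training deep learning models with norm-constrained LMOs. *ICML*.
- Richtárik, P., Qian, X. (2026). Broximal gradient descent in general norms: Convergence without Fejér monotonicity. arXiv:2611.24645.
- Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42.

## Appendix A. Proofs for Muon without Recentering

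Write $\Delta_k=f(x_k)-f^\star$. Smoothness at a nearest minimizer gives $\Delta_0\le LD^2/2$.

### A.1 Proof of Theorem 3.1

Put $\rho_k=\sum_{j<k}\eta_j\ge\|x_k-x_0\|$ and $\tau=2\theta/\alpha=1/\log(8T)\le1/2$.

We have $\langle g_k,s(m_{k+1})\rangle\le-\|m_{k+1}\|_*+e_k$ and $\|g_k\|_*\le a_k+2e_k$. Smoothness and (2) thus give
$$\Delta_{k+1}\le\Delta_k-(1-\tfrac\theta2)\eta_ka_k,\qquad \gamma\Delta_k\le(D+\rho_k)(a_k+2e_k).\tag{6}$$
Also $e_0=0$ and $e_{k+1}\le(1-\alpha)(e_k+L\eta_k)$, so
$$\sum_{j<k}e_j\le\frac{1-\alpha}{\alpha}L\rho_k.\tag{7}$$

Define $\tilde\eta_k=\eta_ka_k/(a_k+2e_k)$, with value zero if $a_k=0$. Then $\tilde\eta_k\ge\eta_k-2\theta e_k/L$. Let $\nu=1-\tau+2\theta\le1$. By (7),
$$r_k:=D+\frac1\nu\sum_{j<k}\tilde\eta_j\ge D+\rho_k .$$
Since $\nu(1-\theta/2)\ge1-\tau$, the two inequalities in (6) yield
$$\Delta_{k+1}\le\Delta_k\Big(1-\gamma(1-\tau)\frac{r_{k+1}-r_k}{r_k}\Big)\le\Delta_k\Big(\frac{r_k}{r_{k+1}}\Big)^{\gamma(1-\tau)}.$$
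Hence $\Delta_k\le\Delta_0(1+\rho_k/D)^{-\gamma(1-\tau)}$, which proves (3).

Next sum the second inequality in (6) over $k<T$. Monotonicity and (7) give
$$\gamma T\Delta_T\le(D+\rho_T)\frac{L(1+\tau)}{\theta}\rho_T\le\frac{3L\log(8T)}{\alpha}(D+\rho_T)^2 .$$
This proves the rate when $1+\rho_T/D\le T^{1/(2+\gamma)}$. In the opposite case,
$$\Delta_T\le\Delta_0T^{\tau/2}T^{-\gamma/(2+\gamma)}\le LD^2T^{-\gamma/(2+\gamma)},$$
which is smaller than the claimed bound. ∎

### A.2 Proof of Theorem 3.2

Let $e_k=\|\nabla f(x_k)-m_{k+1}\|_*$. Then $\mathbb Ee_0\le\sigma/\sqrt B$ and
$$\mathbb Ee_k\le(1-\alpha)(\mathbb Ee_{k-1}+L\eta)+\alpha\sigma/\sqrt B .$$
By induction, $\mathbb Ee_k\le\sigma/\sqrt B+(1-\alpha)L\eta/\alpha$. Smoothness and (2) give
$$\Delta_{k+1}\le\exp\Big(-\frac{\gamma\eta}{D+k\eta}\Big)\Delta_k+2\eta e_k+\frac{L\eta^2}2 .$$
Because $\sum_{k<T}\eta/(D+k\eta)\ge\log(1+T\eta/D)$,
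$$\mathbb E\Delta_T\le\frac{LD^2}2\Big(1+\frac{T\eta}D\Big)^{-\gamma}+\frac{2LT\eta^2}{\alpha}+\frac{2T\eta\sigma}{\sqrt B}.$$
The stated parameters bound these terms by $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. ∎

## Appendix B. Construction of the Hard Instances

Notation in Appendices B and C is independent of Appendix A. In this appendix, $c$ and $C$ denote positive absolute constants. We often use that a nonnegative $\Lambda$-smooth function $G$ satisfies $\|\nabla G\|_*^2\le2\Lambda G$.

### B.1 The geometric input

**Definition B.1 (Frame).** Let $N\ge2$, $\mu\in(0,1]$, $\delta\in(0,\frac1{100}]$, $\beta\ge1$ and $\tau>0$. A *frame* in $\mathcal E$ consists of a second norm $|\cdot|$, a vector $\mathbf 1$, a linear functional $a$, and independent random pairs $(u_i,b_i)\in\mathcal E\times\mathcal E^*$ for $0\le i\le N$. Each pair takes finitely many values. With
$$v=\mathbf 1+u_0+\delta(u_1+\dots+u_N),$$
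we require the following.

- **(F1)** $\|x\|\le|x|$ and $|x+y|^2+|x-y|^2\le2|x|^2+\|y\|^2/\delta$ for all $x,y$.
- **(F2)** $\|\mathbf 1\|=\|a\|_*=a(\mathbf 1)=1$, $a(u_i)=b_i(\mathbf 1)=0$, $b_i(u_i)=1$, and $b_i(u_j)=0$ for $i\ne j$. Also $\|u_0\|\le1-\delta$, $\|u_1+\dots+u_N\|\le1$, $\|b_0\|_*\le1/\delta$, and $\|b_i\|_*\le\beta$ for $i\ge1$.
- **(F3)** For fixed $x\in\mathcal E$ and $g\in\mathcal E^*$, we have $\mathbb E|b_i(x)|\le\tau\|x\|$ for all $i$, and $\mathbb E|g(u_0)|\le\tau\|g\|_*$.
- **(F4)** If $\|x-\mathbf 1\|\le10\delta\|b_0\|_*$, then $t\mapsto\|x-tv\|$ is strictly decreasing for $t\le(1+\mu)a(x)$.

Property (F3) hides the random directions. Property (F4) places the nearest multiple of $v$ ahead of $x$. From (F2) we get $\|v-\mathbf 1\|\le1$, $a(v)=b_0(v)=1$, and $b_i(v)=\delta$ for $i\ge1$.

**Proposition B.2 (Frames give lower bounds).** Suppose $\mathcal E$ has a frame, $0<\gamma\le2-3\delta$, and $\gamma':=(1+\delta)\gamma/\mu\le3$. Put $R=(\beta^3N)^{1/(2+\gamma')}$, and assume
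$$T\le\frac N{20}\Big(1+\frac{\sigma^2N^2}{L^2D^2R^2}\Big),\qquad \tau\le\frac{\delta}{2200\,T(N^2+R)}.\tag{8}$$
Then there are a random $f\in\mathcal A(\gamma,L,D)$ and an oracle satisfying Assumption 2.3 for which Part 1 of Theorem 4.1 holds. For every local algorithm, with probability at least $9/10$,
$$f(x_k)-f^\star\ge c\,\delta^5LD^2\min\{R,\ 1+\|x_k-x_0\|/D\}^{-\gamma'}\qquad(1\le k\le T).$$

The rest of this appendix proves the proposition.

### B.2 Two auxiliary functions

For a compact convex set $X$, let $d_X(x)=\min_{y\in X}|x-y|$.

**Lemma B.3 (Squared distance).** The function $d_X^2$ is $(2/\delta)$-smooth, and $\langle\nabla d_X^2(x),x-p\rangle\ge2d_X^2(x)$ for every $p\in X$.

*Proof.* Applying (F1) at a point of $X$ nearest to $x$ gives
$$d_X^2(x+y)+d_X^2(x-y)\le2d_X^2(x)+\|y\|^2/\delta.$$
For a subgradient $g$ of the convex function $d_X^2$ at $x$, it follows that
$$0\le d_X^2(x+y)-d_X^2(x)-g(y)\le\|y\|^2/\delta .$$
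This gives differentiability. In any norm, these two bounds are equivalent to convexity and $(2/\delta)$-smoothness (Nesterov, 2018, Theorem 2.1.5).

Convexity of $d_X$ gives $d_X^2(x+s(p-x))\le(1-s)^2d_X^2(x)$ for $s\in[0,1]$. Differentiating at $s=0$ proves the last claim. ∎

The last argument applies to the square of any differentiable nonnegative convex function that vanishes at $p$.

**Lemma B.4 (Ordered soft maximum).** There is a convex $C^2$ function $\Phi:\mathbb R^N\to[0,\infty)$ with the following properties.

1. $y_N-3N\le\Phi(y)\le\|y\|_\infty$.
2. $|\Phi'(y)[w]|\le\|w\|_\infty$ and $\Phi''(y)[w,w]\le4\|w\|_\infty^2$.
3. For each $1\le j\le N$, there is a function $\Phi^{(j)}(y_1,\dots,y_j)$ that equals $\Phi(y)$ whenever $y_i<y_j+1$ for all $i>j$.

*Proof.* Let $\vartheta(s)=0$ for $s\le1$, and $\vartheta(s)=s-3+(s+1)e^{1-s}$ for $s\ge1$. On $s\ge1$ we have $\vartheta'=1-se^{1-s}$ and $\vartheta''=(s-1)e^{1-s}$. Hence $\vartheta\in C^2$ and
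$$0\le\vartheta'\le1,\qquad0\le\vartheta''\le1-\vartheta',\qquad(s-3)_+\le\vartheta(s)\le s_+ .$$
Set $y_0=0$ and define
$$\Phi_N=y_N,\qquad\Phi_i=y_i+\vartheta(\Phi_{i+1}-y_i),\qquad\Phi=\Phi_0.$$
The map $(s,t)\mapsto s+\vartheta(t-s)$ is convex and nondecreasing in each argument, so $\Phi$ is convex. Nonnegativity and Part 1 follow from
$$\max\{y_i,\Phi_{i+1}-3\}\le\Phi_i\le\max\{y_i,\Phi_{i+1}\}.$$

Let $\|w\|_\infty\le1$ and $w_0=0$. The derivative $\Phi_i'[w]$ is a conv combination of $w_i$ and $\Phi_{i+1}'[w]$, so $|\Phi_i'[w]|\le1$. By backward induction,
$$\Phi_i''[w,w]=\vartheta''\,(\Phi_{i+1}'[w]-w_i)^2+\vartheta'\,\Phi_{i+1}''[w,w]\le4(1-\vartheta')+4\vartheta'=4.$$

Under the condition in Part 3 with $j<N$, we have $\Phi_{j+1}<y_j+1$, so $\Phi_j=y_j$. Define $\Phi^{(j)}$ by starting the recursion from this value. ∎

### B.3 A smooth aiming function

Fix a realization of the frame. Put $\varepsilon_0=R^{-\gamma'}=R^2/(\beta^3N)\le1$, and define the compact convex sets
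$$S=\{tv:1\le t\le4R\},\qquad K_0=\{t\mathbf 1+w:1\le t\le4R,\ \|w\|\le2\delta t\},$$
$$K=\operatorname{conv}(K_0\cup S),\qquad\mathbb B=\{x:\|x\|\le9R\}.$$
Note that $\{d_K\le2\delta\}\subset\mathbb B$.

Fix two smooth scalar functions. The function $\psi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$. The function $\iota$ is nondecreasing, equals $1/4$ on $(-\infty,0]$, and satisfies $\iota(s)=s$ for $s\ge1/2$. Let
$$h(s)=\iota(s)^{-\gamma'}\psi(s/R).$$
Then $h$ is nonincreasing, and $h$, $|h'|$, $|sh'|$ and $|h''|$ are at most $C$. Furthermore,
$$-sh'(s)\ge\gamma'h(s)\qquad(s\ge1/2).\tag{9}$$

With $y_i(x)=\frac{5N}R\big(a(x)-b_i(x)/\delta\big)$ for $1\le i\le N$, define
$$A(x)=\psi(b_0(x)/\delta)\,h(a(x)),\qquad H(x)=\varepsilon_0\,\Phi(y(x))^2/N^2,$$
$$\Pi=(d_K-\delta)_+^2,\qquad\omega=\psi(d_{\mathbb B}^2/R^2),\qquad G=\lambda\Pi+\omega\,(A+H).$$
Here $\lambda$ is a sufficiently large absolute multiple of $\delta^{-4}$. The term $A$ is the slow slope and $H$ is the convex obstruction. The penalty $\Pi$ dominates away from $K$, and the cutoff $\omega$ removes $A$ and $H$ at distant queries.

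On $S$ we have $b_0\ge1$ and $y=0$, so $A$, $H$ and $\Pi$ vanish there. The function $\Pi$ is the squared distance to the convex set $\{d_K\le\delta\}$. By Lemma B.3 and the remark after it,
$$\langle\nabla\Pi(x),x-p\rangle\ge2\Pi(x),\qquad\langle\nabla H(x),x-p\rangle\ge2H(x)\qquad(p\in S).\tag{10}$$

The cutoff $\omega$ equals $1$ near $\mathbb B$ and vanishes near every $x$ with $\|x\|\ge11R$. It is $C/(\delta R^2)$-smooth, with $\|\nabla\omega\|_*\le C/(\delta R)$. Since $\|y_i\|_*\le10\beta N/(\delta R)$, on $\{\|x\|\le11R\}$ we have
$$A\le C,\qquad\|\nabla A\|_*\le C\delta^{-2},\qquad\|\nabla^2A\|\le C\delta^{-4},$$
$$H\le\frac{CR^2}{\delta^2N},\qquad\|\nabla H\|_*\le\frac{CR}{\delta^2N},\qquad\|\nabla^2H\|\le\frac{C\varepsilon_0\beta^3N}{\delta^3R^2}=\frac C{\delta^3}.$$
By the product rule, $G$ is $\Lambda_0$-smooth with $\Lambda_0=C\delta^{-5}$, and
$$\|\nabla(\omega H)\|_*\le\frac{CR}{\delta^3N}\quad\text{on }\mathcal E.\tag{11}$$

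**Lemma B.5 (Aiming with slack).** If $p$ is any point of $S$ nearest to $x$ in $\|\cdot\|$, then
$$\langle\nabla G(x),x-p\rangle\ge\gamma_1G(x),\qquad\gamma_1:=(1+\delta)\gamma\le2-\delta .$$

*Proof.* Write $p=tv$. Wherever $\psi'(b_0(x)/\delta)\ne0$, we have $b_0(x)\le2\delta<b_0(p)$. Differentiating the first factor of $A$ therefore contributes a nonnegative amount, and
$$\langle\nabla A(x),x-p\rangle\ge\psi(b_0(x)/\delta)\,h'(a(x))\,(a(x)-t).\tag{12}$$

*Case 1: $d_K(x)\ge2\delta$.* Here $\Pi\ge\delta^2$. Since $h'\le0$, $t>0$ and $|sh'(s)|\le C$, inequality (12) gives
$$\langle\nabla A,x-p\rangle-\gamma_1A\ge-C\ge-C\Pi/\delta^2.$$
Where $\nabla\omega\ne0$, we have $\Pi\ge d_{\mathbb B}^2\ge R^2$ and $\|x-p\|\le19R$. Hence
$$|(A+H)\langle\nabla\omega,x-p\rangle|\le C\Pi/\delta^3 .$$
Together with (10), and by the choice of $\lambda$,
$$\langle\nabla G,x-p\rangle-\gamma_1G\ge(\delta\lambda-C\delta^{-3})\Pi\ge0.$$

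*Case 2: $d_K(x)<2\delta$.* Here $\omega=1$ near $x$, so by (10) it suffices to treat $A$. If $b_0(x)\ge2\delta$ or $a(x)\ge2R$, both $A$ and its gradient vanish. Assume that neither holds.

By the definition of $K$, we can write
$$x=\rho\,\big(\mathbf 1+s(v-\mathbf 1)+w\big),\qquad\rho\ge1,\quad s\in[0,1],\quad\|w\|\le4\delta .$$
In particular $a(x)\ge1-4\delta\ge1/2$. Applying $b_0$ gives $s+b_0(w)<2\delta$. Since $\|b_0\|_*\ge1$, it follows that
$$s\le6\delta\|b_0\|_*,\qquad\|x/\rho-\mathbf 1\|\le10\delta\|b_0\|_*.$$

By (F4) and homogeneity, $t'\mapsto\|x-t'v\|$ is strictly decreasing up to $(1+\mu)a(x)$, and this value is at most $4R$. Every nearest point of $S$ therefore has $t\ge(1+\mu)a(x)$. Now (9) and (12) give $\langle\nabla A,x-p\rangle\ge\mu\gamma'A=\gamma_1A$. ∎

The zero set of $G$ may be larger than $S$. We remove the extra zeros with a term that is active only below the target accuracy:
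$$F=G+\nu\,\psi(4G/\varepsilon_0)\,d_S^2,\qquad\nu=c\,\delta^2\varepsilon_0/R^2 .$$

**Lemma B.6 (The final objective).** If the constant in $\nu$ is small enough, then $F$ is nonnegative, vanishes exactly on $S$, and is $\Lambda$-smooth with $\Lambda=C\delta^{-5}$. It satisfies (1) at every nearest minimizer, and it equals $G$ wherever $G\ge\varepsilon_0/2$.

*Proof.* The claims about the zero set and the equality with $G$ are immediate.

Put $\zeta=\psi(4G/\varepsilon_0)$. Since $\lambda\delta^2\ge1$, the open set $\{G<\varepsilon_0\}$ lies in $\mathbb B$. It contains the support of $\zeta$. On this set,
$$d_S^2\le CR^2/\delta,\qquad\|\nabla d_S^2\|_*\le CR/\delta,\qquad\|\nabla\zeta\|_*\le C\sqrt{\Lambda_0/\varepsilon_0},$$
and $\zeta$ is locally $C\Lambda_0/\varepsilon_0$-smooth. The product rule shows that $\nu\zeta d_S^2$ is $C\Lambda_0$-smooth.

Next,
$$\nabla F=\Big(1+\frac{4\nu d_S^2}{\varepsilon_0}\,\psi'(4G/\varepsilon_0)\Big)\nabla G+\nu\zeta\,\nabla d_S^2.$$
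The bracket is at least $1-\delta/2$ when the constant in $\nu$ is small. Lemmas B.3 and B.5 give
$$\langle\nabla F,x-p\rangle\ge(1-\tfrac\delta2)(1+\delta)\gamma G+2\nu\zeta d_S^2\ge\gamma F.\qquad∎$$

### B.4 What a query reveals

Let $0\le j<N$. Call $x$ *$j$-generic* if both of the following hold.

1. Either $x\in K_0$, or $g=\nabla d_{K_0}(x)$ satisfies $|g(u_0)|<\delta\|g\|_*$.
2. Either $\|x\|\ge11R$, or $|b_0(x)|<\delta$ and $|b_i(x)|<\delta R/(10N)$ for all $i>j$.

By Lemma B.3, $d_{K_0}$ is continuously differentiable outside $K_0$. Its gradient there is nonzero by convexity.

The set $K_0$ is deterministic, so genericity involves only the pairs with $i=0$ or $i>j$. For fixed $x$, Markov's inequality, (F3) and (8) give
$$\mathbb P(x\text{ is not }j\text{-generic})\le\frac{\tau}{\delta}\,(1+11R+110N^2)\le\frac1{20T}.\tag{13}$$

Let $H_j$ be $H$ with $\Phi$ replaced by $\Phi^{(j)}$, and define the deterministic function
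$$V=\lambda(d_{K_0}-\delta)_+^2+\omega\,h(a).$$

**Lemma B.7 (Generic queries).** If $x$ is $j$-generic, then
$$F(x)\ge\min\{R,\ 1+\|x-\mathbf 1\|\}^{-\gamma'}.\tag{14}$$
Moreover, in a neighborhood of $x$, we have $F-\omega H=V$ and $\omega H=\omega H_{j+1}$.

*Proof.* We first show that $\Pi=(d_{K_0}-\delta)_+^2$ near $x$. If $x\in K_0$, both sides vanish nearby. Otherwise, for $tv\in S$,
$$g(tv)\le t\big(g(\mathbf 1)+2\delta\|g\|_*\big)\le\max_{K_0}g,$$
so $\max_Kg=\max_{K_0}g$. The functional $g$ is $1$-Lipschitz for $|\cdot|$. The subgradient inequality for $d_{K_0}$ then gives
$$d_K(x)\ge g(x)-\max_Kg=g(x)-\max_{K_0}g\ge d_{K_0}(x)\ge d_K(x).$$
The strict inequality in condition 1 persists near $x$, and so does this equality.

We next prove (14) with $G$ in place of $F$. If $d_K(x)\ge2\delta$, then $G(x)\ge1$. Otherwise $x\in\mathbb B$ and $\omega(x)=1$, and there are two cases.

- If $a(x)\le R$, then $A(x)\ge\max\{1,a(x)\}^{-\gamma'}$. This suffices because $a(x)\le1+\|x-\mathbf 1\|$.
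- If $a(x)>R$, then $y_N(x)\ge5N-\frac12$, so $\Phi(y(x))\ge N$ and $H(x)\ge\varepsilon_0$. In this case the right side of (14) equals $\varepsilon_0$.

In particular $G(x)\ge\varepsilon_0$. Hence $F=G$ near $x$, and (14) follows.

If $\|x\|\ge11R$, the two identities hold because $\omega$ vanishes nearby. Otherwise, near $x$ we have $\psi(b_0/\delta)=1$ and $|y_i-y_{j+1}|<1$ for all $i>j$. Thus $A=h(a)$, and $H=H_{j+1}$ by Lemma B.4. ∎

### B.5 Proof of Proposition B.2

Let $\xi$ be a Bernoulli variable with mean
$$\pi=\Big(1+\frac{\sigma^2N^2}{L^2D^2R^2}\Big)^{-1}.$$
Set $F_\xi=F+(\xi/\pi-1)\,\omega H$, and define
$$f_\xi(x)=\frac{LD^2}{\Lambda}F_\xi\Big(\mathbf 1+\frac{x-x_0}D\Big),\qquad f=\mathbb E_\xi f_\xi .$$
By Lemma B.6 and $\|v-\mathbf 1\|\le1$, the function $f$ lies in $\mathcal A(\gamma,L,D)$ and satisfies Part 1 of Theorem 4.1.

Enlarging the constant in $\Lambda$ if necessary, (11) gives
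$$\|\nabla f_\xi-\nabla f\|_*\le|\xi/\pi-1|\,LDR/N.$$
At a fixed point, the noise is a scalar multiple of a single vector. The average of $B$ calls therefore has mean squared error at most $(1/\pi-1)(LDR/N)^2/B=\sigma^2/B$. This verifies Assumption 2.3.

Now work in the coordinates of $F$. Let $\xi_1,\xi_2,\dots$ be the oracle's coins, and put $j_k=\xi_1+\dots+\xi_k$ with $j_0=0$. By (8),
$$\mathbb P(j_T\ge N)\le\pi T/N\le1/20.$$
Condition on coins with $j_T<N$ and on the algorithm's random seed.

Consider an auxiliary run in which call $k$ is answered with the germ of
$$V+(\xi_k/\pi)\,\omega H_{j_k},$$
where the second term is omitted if $\xi_k=0$. Extend the algorithm arbitrarily to any transcripts on which it is undefined.

In this run, the $k$th query depends on the frame only through $b_1,\dots,b_{j_{k-1}}$. It is therefore independent of the pairs with $i=0$ or $i>j_{k-1}$. By (13) and a union bound, with probability at least $19/20$, the $k$th query is $j_{k-1}$-generic for every $k\le T$.

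On this event, Lemma B.7 shows that each auxiliary answer equals the true germ of $F_{\xi_k}$. By induction the two runs coincide, and (14) holds at all $T$ queries. The total failure probability is at most $1/10$. Rescaling completes the proof. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.1

For a small absolute constant $c_0\le1/100$, set
$$\kappa=\frac{c_0}\ell\le\frac1{50},\qquad\delta=\frac{\kappa^2}{100},\qquad\mu=1-6\kappa,\qquad\beta=1,$$
$$M=\big\lceil(13200\,TN^2/\delta)^2\big\rceil,\qquad\tau=\frac3{\sqrt M},\qquad n=M(M+1)+2MN .$$
Then $n\le C\ell^8T^4N^8$.

**The frame.** Let $\mathbf 1=I$ and $a(x)=\operatorname{tr}(x)/n$. Split the diagonal positions into blocks $0,\dots,N$. Each $u_i$ is a diagonal matrix supported on block $i$, and all random choices below are independent.

- Block $0$ consists of $M$ groups of $M+1$ positions. Mark one uniformly random position in each group. The matrix $u_0$ equals $-(1-\kappa)$ at the marked positions and $(1-\kappa)/M$ elsewhere in the block.
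- Block $i\ge1$ consists of $M$ pairs. On each pair, $u_i$ equals $(1,-1)$ times a uniform sign.

Let $b_i(x)=\langle u_i,x\rangle/\langle u_i,u_i\rangle$, using the trace inner product.

**(F1).** Let $|\cdot|$ be the Schatten-$q$ norm with $q=\log_2n$, so that $\|x\|\le|x|\le2\|x\|$. For $q\ge2$, Ball et al. (1994) prove
$$|x+y|^2+|x-y|^2\le2|x|^2+2(q-1)|y|^2.$$
Since $q=O(\ell+\log(1/\delta))$ and $1/\delta=100\ell^2/c_0^2$, we have $8q\le1/\delta$ for small $c_0$.

**(F2).** The $u_i$ have zero trace and disjoint supports. Direct computation gives $\|u_0\|=1-\kappa$, $\|u_1+\dots+u_N\|=1$, $\|b_0\|_*\le3$, and $\|b_i\|_*\le1$ for $i\ge1$.

**(F3).** For fixed $x$, the quantity $\langle u_i,x\rangle$ is a sum of $M$ independent centered terms, each bounded by $2\|x\|$. Also $\langle u_i,u_i\rangle\ge(1-\kappa)^2M$. Hence $\mathbb E|b_i(x)|\le\tau\|x\|$.

Let $E_{jj}$ be the diagonal matrix units. Testing $g$ on diagonal sign matrices gives $\sum_j|g(E_{jj})|\le\|g\|_*$. Each entry of $u_0$ has expected absolute value at most $2/M$, so $\mathbb E|g(u_0)|\le\tau\|g\|_*$.

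**(F4).** The marked diagonal entries of $v$ equal $\kappa$, and the others lie in $[1-\delta,1+\delta]$. Therefore
$$\|I-tv\|=1-\kappa t\qquad(1\le t\le2-4\kappa).$$
Let $t_1=2-5\kappa$ and $t_2=2-4\kappa$. If $\|x-I\|\le30\delta$, then
$$\|x-t_1v\|-\|x-t_2v\|\ge\kappa^2-60\delta>0.$$
By convexity, $t\mapsto\|x-tv\|$ is strictly decreasing for $t\le t_1$. Finally, $(1+\mu)a(x)\le(2-6\kappa)(1+30\delta)\le t_1$.

**Conclusion.** We have $\gamma\le2-3\delta$ and $\gamma\le\gamma'\le(1+8\kappa)\gamma\le3$. Hence $R\le N^{1/(2+\gamma)}$, and (8) follows from (4) and the choice of $M$. Also
$$R^{\gamma'-\gamma}\le e^{4\kappa\log N}\le e^{4c_0}\le2.$$
For every $\rho\ge1$, this gives
$$\min\{R,\rho\}^{-\gamma'}\ge\tfrac12\max\{N^{-\gamma/(2+\gamma)},\ \rho^{-\gamma}\}.$$
Since $\delta^5$ is an absolute multiple of $\ell^{-10}$, Proposition B.2 yields (5). ∎

### C.2 Proof of Corollary 4.2

Let $W=Q^{1+2/\gamma}+\frac{\sigma^2}{L\varepsilon}Q^{2+4/\gamma}$. Theorem 3.2 with $\alpha=1$ uses $TB=O(W)$ calls.

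For the lower bound, the hypothesis on $\sigma$ gives $\sigma^2/(L\varepsilon)\le Q^3$. Thus $\ell=O_\gamma(\log Q)$ whenever $N,T\le W$. Take
$$N=\Big\lfloor\Big(\frac{Q}{C_\gamma\log^{10}Q}\Big)^{1+2/\gamma}\Big\rfloor,$$
and let $T$ be the largest integer allowed by (4).

We have $N^{\gamma/(2+\gamma)}=\widetilde\Theta(Q)$ and $\sigma^2Q/(L^2D^2)=\sigma^2/(L\varepsilon)$. It follows that $T\le W$ and $T=\widetilde\Omega(W)$. For large $C_\gamma$, the right side of (5) is at least $2\varepsilon$. The expected gap after $T$ queries therefore exceeds $\varepsilon$ on some instance. ∎

### C.3 Proof of Theorem 5.1

**Part 1.** Expand $\|x_{k+1}-p\|^2$ at the point $p\in P(x_k)$ supplied by (1). Using $\|\nabla f\|^2\le2L(f-f^\star)$, we obtain
$$\operatorname{dist}(x_{k+1},\mathcal X^\star)^2\le\operatorname{dist}(x_k,\mathcal X^\star)^2-\frac{\gamma^2}{2L}\,(f(x_k)-f^\star).$$
The objective values are nonincreasing, so summing over $k$ proves the claim.

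**Part 2.** In this part, constants depend only on $\|\cdot\|_0$.

*Three unbalanced points.* The gradient $J=\nabla\|\cdot\|_0^2$ exists almost everywhere and is odd and locally bounded. Suppose that $J(z)+J(z')=J(z+z')$ for almost every pair. Mollifying in $z$ gives a smooth map $\tilde J$ with $\tilde J(z+z')-\tilde J(z)=J(z')$ for almost every $z'$ and all $z$. The derivative of $\tilde J$ is then translation invariant, so $J$ agrees almost everywhere with a linear map. This would make $\|\cdot\|_0^2$ a quadratic form.

Since the norm is not Euclidean, there are points of differentiability $z_1,z_2,z_3$ and a unit vector $\hat e$ with
$$z_1+z_2+z_3=0,\qquad\sum_{j=1}^3\langle J(z_j),\hat e\rangle<0 .$$
Let $\varphi(t)=\sum_j\|(t-1)\hat e+tz_j\|_0^2$. Then
$$\varphi'(1)=\sum_j\langle J(z_j),\hat e\rangle+2\sum_j\|z_j\|_0^2 .$$
When the $z_j$ are shrunk by a common factor, the first sum scales linearly and the second quadratically. We may thus assume $\varphi'(1)<0$ and $\|z_j\|_0\le1/2$.

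*The frame.* Take $N=20T$ and $n=5NM$, with $M$ to be chosen. Let $\mathbf 1=(\hat e,\dots,\hat e)$. Let $a(x)$ be the average over layers of a fixed norming functional of $\hat e$.

- Block $0$ consists of $NM$ triples of layers. On each triple, $u_0$ is an independent uniform permutation of $(z_1,z_2,z_3)$.
- Block $i\ge1$ consists of $M$ pairs. On each pair, $u_i$ is $(\hat e,-\hat e)$ times an independent uniform sign.

Again let $b_i=\langle u_i,\cdot\rangle/\langle u_i,u_i\rangle$, now with the standard inner product.

The norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2/\sqrt n$, uniformly in $n$. A constant multiple of the latter satisfies (F1) for all small $\delta$. The same equivalence gives $\|b_0\|_*\le C$ and $\|b_i\|_*\le C\sqrt N$. Thus (F2) holds for small $\delta$, with $\beta=C\sqrt N$.

Independence gives $\mathbb E\langle u_i,x\rangle^2\le C\|x\|_2^2$. Moreover, $\langle u_i,u_i\rangle\ge M/C$, and a functional $g$ has Euclidean norm at most $C\|g\|_*/\sqrt n$. Hence (F3) holds with $\tau=C\sqrt{N/M}$.

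For (F4), observe that
$$\|\mathbf 1-t(\mathbf 1+u_0)\|^2=\tfrac15\varphi(t)+\tfrac25(t-1)^2 .$$
This function does not depend on $N$ or $M$, and its derivative at $1$ is negative. Fix $1<t_1<t_2\le2$ such that its value at $t_1$ exceeds its value at $t_2$, and put $\mu=(t_1-1)/2$.

Replacing $\mathbf 1$ by a point $x$ as in (F4), and $\mathbf 1+u_0$ by $v$, changes the two norms by at most $C\delta$. For a sufficiently small constant $\delta$, we therefore have
$$\|x-t_1v\|>\|x-t_2v\|,\qquad(1+\mu)a(x)\le t_1.$$
Convexity gives (F4).

*Conclusion.* Let $\gamma\le c$ and $T\le e^{c/\gamma}$. For small $c$, we have $\gamma'\le2\gamma/\mu\le3$ and
$$R^{\gamma'}\le(\beta^3N)^{\gamma'/2}\le\exp\big(C\gamma\log(20T)\big)\le2.$$
Choose $M$ large enough that (8) holds. By Proposition B.2 with $\sigma=0$, with probability at least $9/10$, every query has gap at least a constant multiple of $\delta^5LD^2$. Since $\delta$ depends only on $\|\cdot\|_0$, decreasing $c$ once more finishes the proof. ∎
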